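\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Th}{\underline{\bf Theorem}}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\begin{center}
{\Large\bf Spline-assisted estimation with measurement error:\\
a counterexample and a corrected rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The main theorem of Jiang, Ma and Carroll (2018) states that a Bspline
maximum likelihood estimator recovers a compactly supported density from
contaminated data at the rate available without measurement error. We show
that this theorem is false, so that it cannot be proved at full strength. A
uniform variable observed with Laplace error satisfies all of its conditions,
and the estimator exists with probability tending to one, yet its error
exceeds the stated rate by a power of the sample size. We then prove a
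corrected theorem: under Laplace error, the same estimator attains the $L_2$
rate $n^{-q/(2q+5)}$ for densities with $q\ge2$ derivatives. Finally, for
every error law allowed by the original density conditions, no estimator of
the density or of the regression function attains the error free rate outside
a meagre set of targets.
\end{abstract}

{\it Keywords:} Counterexample, deconvolution, errors in covariates, rate of
convergence, spline.

\section{Introduction}

Suppose that we observe $n$ independent copies $W_1,\dots,W_n$ of $W=X+U$,
where $X$ has an unknown density $f_0$, and the mean zero error $U$ is
independent of $X$ and has a known density $f_U$. If $X$ were observed and
$f_0$ had $q$ derivatives, we could estimate $f_0$ at the rate
$n^{-q/(2q+1)}$. Measurement error slows this to $n^{-q/(2q+5)}$ when $U$ is
Laplace and to a logarithmic rate when $U$ is normal (Carroll and Hall 1988,
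Fan 1991). Regression on a mismeasured covariate suffers the same loss (Fan
and Truong 1993).

Jiang, Ma and Carroll (2018), henceforth JMC, state that the loss disappears
when $X$ has compact support. Their Theorem 1 asserts that a Bspline maximum
likelihood estimator (MLE) $\wh f$ with knot spacing $h$ satisfies
\begin{equation}\label{eq:claim}
\sup_{x\in[0,1]}|\log\wh f(x)-\log f_0(x)|=O_p\{(nh)^{-1/2}+h^q\},
\end{equation}
and their Theorem 2 is an analogue for regression.

We do not give a simpler proof of (\ref{eq:claim}), because (\ref{eq:claim})
is false under its stated conditions. The reason is short. The likelihood
equations force a certain residual function to vanish somewhere on the support
of every Bspline, and a function with so many zeros is small. As a result,
local averages of $\wh f$ follow a deconvolution kernel estimator and inherit
its large fluctuations. After making this precise, we prove a valid, slower
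rate for the same estimator. No result of JMC is used.

The obstruction is to be expected from the lower bounds of Fan (1991);
deconvolution of compactly supported densities in particular is studied by
Meister (2007). The closest positive results are those on logspline
deconvolution by Koo and Park (1996) and Koo (1999), and on log-density
estimation in inverse problems by Koo and Chung (1998). We claim no novelty
for the exponent $q/(2q+5)$. A minimax bound does not by itself refute
(\ref{eq:claim}), which concerns one fixed density subject to a unique root
condition, and this is why we analyze the estimator directly.

Several of our tools are borrowed. The residual function is the gradient
function of Lindsay (1983), which Xiong, Ju and Rao (2026) use for the
unrestricted MLE under Laplace error. Working between the zeros of such a
function is familiar from convex density estimation (Groeneboom, Jongbloed and
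Wellner 2001). Proposition \ref{pro:inverse} is a nonlinear form of a bound on
the sieve measure of ill-posedness of Blundell, Chen and Kristensen (2007),
and our bias calculation is the Aubin--Nitsche duality argument (see Brenner
and Scott 2008). Theorem \ref{th:generic} combines Le Cam's two-point method
(see Tsybakov 2009) with Baire category. The idea that minimax rates are
generic appears, in the sense of prevalence, in Fraysse (2009).

Section \ref{sec:method} sets up the two estimation problems, Section
\ref{sec:asym} states the results, and Section \ref{sec:discussion} discusses
their scope. All proofs are in the Appendix.

\section{Models and estimation procedures}\label{sec:method}

\subsection{Density estimation}

Let $B_1,\dots,B_d$, $d=N+r$, be the Bsplines of order $r$ on $[0,1]$ with $N$
simple interior knots. Let $\mathcal S$ be their span and $h$ the largest
length of a knot interval. The $B_j$ are nonnegative, are linearly independent
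and sum to one, and the support of each is an interval of length at most $rh$.
We extend functions on $[0,1]$ by zero and write
$Kg(w)=\int f_U(w-x)g(x)dx$. For $\theta\in\mathbb R^d$ with $\theta_1=0$, put
\[
f_\theta(x)=\frac{\exp\{\sum_j\theta_jB_j(x)\}}
{\int_0^1\exp\{\sum_j\theta_jB_j(t)\}dt},\qquad
p_\theta=Kf_\theta,\qquad
\ell_n(\theta)=\frac1n\sum_{i=1}^n\log p_\theta(W_i).
\]
The estimator of JMC is $\wh f=f_{\wh\theta}$, where $\wh\theta$ maximizes
$\ell_n$. The symbols $f_0$ and $p_0=Kf_0$ always denote the true densities of
$X$ and $W$. We write $P_0$ and $P_n$ for the true and empirical laws of $W$,
and $\Delta_n$ for the largest difference between their distribution
functions, so that $\Delta_n=O_p(n^{-1/2})$.

Define the gradient function
\[
D_\theta(x)=\frac1n\sum_{i=1}^n\frac{f_U(W_i-x)}{p_\theta(W_i)}-1 .
\]
Differentiation gives
$\partial\ell_n/\partial\theta_j=\int B_jf_\theta D_\theta$ for $j\ge2$. Since
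$\int f_\theta D_\theta=0$ and $\sum_jB_j=1$, every stationary point of
$\ell_n$, and in particular every maximizer, satisfies
\begin{equation}\label{eq:score}
\int_0^1B_jf_\theta D_\theta=0,\qquad j=1,\dots,d.
\end{equation}

By \emph{Laplace error} we mean $f_U(u)=e^{-|u|}/2$. In this case $K$ is
symmetric and is inverted by $Lg=g-g''$, because $Lf_U$ is the unit mass at
zero. The formula for $f_U$ also shows that, for any bounded density $f$ on
$[0,1]$, $p=Kf$, $x\in[0,1]$ and $w\in\mathbb R$,
\begin{equation}\label{eq:lap}
e^{-1}\le\frac{f_U(w-x)}{p(w)}\le e,\qquad
\frac1{2e}\le p(x)\le\frac12,\qquad |p'(w)|\le p(w),
\end{equation}
and that
\begin{equation}\label{eq:tails}
p(w)=p(0)e^{w}\quad(w\le0),\qquad p(w)=p(1)e^{1-w}\quad(w\ge1).
\end{equation}

\subsection{Regression estimation}

In the regression problem we observe independent copies of $(W,Y)$, where
$Y=m(X)+\epsilon$, and the target is $m\in C^q([0,1])$. We take $\epsilon$
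standard normal and independent of $(X,U)$. JMC estimate $m$ by a spline that
solves a semiparametric estimating equation. Its form will not matter, since
our regression result applies to all estimators.

\section{Asymptotic results}\label{sec:asym}

\subsection{Results for density estimation}

The conditions of JMC, in our notation and with their numbering, are as
follows.
\begin{enumerate}[label=(C\arabic*)]
\item $f_0$ is supported on $[0,1]$, is positive there and belongs to
$C^q([0,1])$, $q\ge1$. Both $f_U$ and the conditional density $f_{X|W}$ are
bounded.
\item $r\ge q$.
\item $N\to\infty$ and $n/(N\log n)\to\infty$.
\item The ratio of the longest to the shortest knot interval is bounded.
\item There is $\theta_0$ with $\|\log f_{\theta_0}-\log f_0\|_\infty=O(h^q)$.
\item The expected score $E\{\partial\log p_\theta(W)/\partial\theta_j\}$,
$j=2,\dots,d$, is smooth in $\theta$ and has exactly one root near $\theta_0$.
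\end{enumerate}

Conditions (C3) and (C4) give $h\asymp N^{-1}\to0$ and $nh\to\infty$. By
(\ref{eq:lap}), Laplace error meets the boundedness requirements in (C1).
Condition (C6) leaves the size of the neighborhood open, so we verify it in
the strongest form, with a root that is unique in the whole parameter space.
Throughout, $c$ and $C$ are positive constants that do not depend on $n$,
$\theta$ or the data.

\begin{Pro}\label{pro:gradient}
Assume Laplace error and Conditions (C1)--(C4). For all large $n$, every
stationary point $\theta$ of $\ell_n$ satisfies
\[
\sup_{x\in[0,1]}|D_\theta(x)|\le C(h\Delta_n+h^2\|f_\theta-f_0\|_\infty).
\]
\end{Pro}

\begin{Pro}\label{pro:unique}
Assume Laplace error and let $f_0$ be uniform on $[0,1]$. For any order and
any knots, the expected score is smooth and its only root is $\theta=0$.
\end{Pro}

\begin{Pro}\label{pro:inverse}
Assume Laplace error and Condition (C4). Let $f_*=f_{\theta_*}$ lie between
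two fixed positive constants on $[0,1]$. For any $\theta$, put
$u=K(f_\theta-f_*)$ and $g=\log f_\theta-\log f_*$. Then
$\|u'\|_2\le Ch^{-1}\|u\|_2$. If $\|u\|_2\le ch^{5/2}$, then also
\[
\|g\|_2\le Ch^{-2}\|u\|_2,\qquad \|g\|_\infty\le Ch^{-5/2}\|u\|_2 .
\]
\end{Pro}

These propositions are proved in Appendices A.1--A.3. Proposition
\ref{pro:gradient} alone yields the lower bound in Theorem \ref{th:lower}, and
Proposition \ref{pro:inverse} yields the upper bound in Theorem
\ref{th:upper}. The two theorems are proved in Appendices A.4 and A.5.

\begin{Th}\label{th:lower}
Assume Laplace error and Conditions (C1)--(C4). Let $a_n\to0$ and
$a_n=o(n^{-1/2}h^{-5/4})$. With probability tending to one, $\ell_n$ has no
stationary point $\theta$ with $\|\log f_\theta-\log f_0\|_\infty\le a_n$. In
particular, this holds for $a_n=M(nh)^{-1/2}$ with any fixed $M$.
\end{Th}

\begin{Th}\label{th:upper}
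Assume Laplace error, Conditions (C1)--(C4), $q\ge2$ and $nh^6\to\infty$. Put
$\rho_n=(nh^5)^{-1/2}+h^q$. With probability tending to one, $\ell_n$ attains
its maximum. Uniformly over the maximizers,
\[
\|\log\wh f-\log f_0\|_2=O_p(\rho_n),\qquad
\|\log\wh f-\log f_0\|_\infty=O_p(h^{-1/2}\rho_n)=o_p(1).
\]
In particular, $N\asymp n^{1/(2q+5)}$ gives
$\|\wh f-f_0\|_2=O_p(n^{-q/(2q+5)})$.
\end{Th}

\begin{Cor}\label{cor:false}
Let $X$ be uniform on $[0,1]$ and the error Laplace. Take $r\ge q\ge3$ and
$N=\lfloor n^{1/(2q+1)}\rfloor$ equally spaced knots. Then (C1)--(C6) hold,
$\wh f$ exists with probability tending to one, and
\[
\frac{\|\log\wh f-\log f_0\|_\infty}{(nh)^{-1/2}+h^q}\to\infty
\quad\hbox{in probability}.
\]
Hence Theorem 1 of JMC is false.
\end{Cor}

Indeed, (C1)--(C4) are immediate, (C5) holds with $\theta_0=0$, and (C6) is
Proposition \ref{pro:unique}. Since $2q+1>6$, Theorem \ref{th:upper} gives
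existence. Since $h^q\asymp(nh)^{-1/2}$, Theorem \ref{th:lower} gives the
divergence. The discrepancy is polynomial in $n$. For cubic splines with
$q=r=4$, for example, (\ref{eq:claim}) asserts an error $O_p(n^{-16/36})$,
whereas Theorem \ref{th:lower} excludes every rate $o(n^{-13/36})$.

\subsection{Results for regression and for general estimators}

Changing the estimator or the error law does not restore the error free rate.
In the density problem, let $\mathcal F$ be the set of positive densities in
$C^q([0,1])$. In the regression problem, fix $f_0$ and let
$\mathcal F=C^q([0,1])$. In both cases $\mathcal F$ is an open subset of a
closed affine subspace of the Banach space $C^q([0,1])$. By Baire's theorem, a
meagre subset of $\mathcal F$, that is, a countable union of nowhere dense
sets, therefore has dense complement.

\begin{Th}\label{th:generic}
Let $f_0$ and $f_U$ satisfy Condition (C1), and fix $x_0\in(0,1)$. In either
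problem, let $T_n$ be any sequence of estimators. The set of $g\in\mathcal F$
such that $T_n-g(x_0)=O_p(n^{-q/(2q+1)})$, when $g$ is the true density or
regression function, is meagre in $\mathcal F$.
\end{Th}

The proof is in Appendix A.6. Theorem \ref{th:generic} shows that, in this
regression model with $N\asymp n^{1/(2q+1)}$, the conclusion of Theorem 2 of
JMC fails for all $m$ outside a meagre set. Thus either that theorem is false
as well, or its conditions hold in this model only for a meagre set of $m$. We
do not decide between these alternatives, because we have not verified its
implicit Conditions (D2) and (D5) in an example.

\section{Discussion}\label{sec:discussion}

JMC deduce (\ref{eq:claim}) from their Proposition 2, which asserts
$\|\wh\theta-\theta_0\|_2=O_p\{(nh)^{-1/2}\}$. That proposition must therefore
fail in our example. Its proof is deferred to a supplement that we have not
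examined, but the difficulty is visible in its statement. The matrix inverted
there is, up to sign, the covariance matrix of $E\{B_j(X)\mid W\}$, $j\ge2$.
When $f_{X|W}$ is bounded, each of these variables is $O(h)$, so the trace is
$O(h)$. Without measurement error the trace stays bounded away from zero.
Condition (C1) thus itself forces a loss of information.

Theorem \ref{th:upper} is weaker than the statement it replaces in more than
its rate. It covers only Laplace error and $q\ge2$, it limits the number of
knots, and it gives no pointwise expansion. We also do not claim that the sup
norm bounds in Theorems \ref{th:lower} and \ref{th:upper} are sharp. On the
other hand, it concerns the unmodified global maximizer and needs no unique
root assumption.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
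\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{pro:gradient}}

Write $D=D_\theta$ and $\delta=\|f_\theta-f_0\|_\infty$. The function $D$ is
Lipschitz and piecewise smooth, and $LD$ is the signed measure
\begin{equation}\label{eq:mu}
\mu(dw)=\frac{P_n(dw)}{p_\theta(w)}-dw
=\frac{(P_n-P_0)(dw)}{p_\theta(w)}+\frac{p_0(w)-p_\theta(w)}{p_\theta(w)}\,dw .
\end{equation}
By (\ref{eq:lap}), $1/p_\theta$ and its derivative are bounded by $2e$ on
$[0,1]$. Also $|p_0-p_\theta|\le\delta$. Integrating the first term on the
right by parts, we get
\[
|\mu\{(x,y]\}|\le C\{\Delta_n+(y-x)\delta\},\qquad 0\le x<y\le1 .
\]

Let $J\subset[0,1]$ be a closed interval of length $5rh\le1/2$. It contains
two disjoint Bspline supports, and by (\ref{eq:score}) $D$ has a zero in each.
The right derivative $D'$ integrates to zero between these zeros, so
$\sup_J|D'|$ is at most the oscillation of $D'$ on $J$. Since
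$D'(y)-D'(x)=\int_x^yD-\mu\{(x,y]\}$, it follows that
\[
\sup_J|D|\le|J|\sup_J|D'|\le|J|^2\sup_J|D|+Ch(\Delta_n+h\delta).
\]
As $|J|^2\le1/4$ and such intervals cover $[0,1]$, the result follows. \qed

\subsection{Proof of Proposition \ref{pro:unique}}

We use three classical facts. For $0<x_1<\dots<x_d<1$ and $w_1<\dots<w_d$,
\[
\det\{B_j(x_l)\}\ge0,\qquad \det\{e^{-|w_i-x_l|}\}\ge0 .
\]
These are the total positivity of Bsplines (de Boor 1976) and of the Laplace
kernel (Karlin 1968). The third is the composition formula (Karlin 1968)
\[
\det\Big\{\int\alpha_j(x)\beta_k(x)dx\Big\}
=\int_{x_1<\dots<x_d}\det\{\alpha_j(x_l)\}\det\{\beta_k(x_l)\}\,dx_1\cdots dx_d .
\]

By linear independence, there is an increasing tuple $x^*$, avoiding the
knots, with $\det\{B_j(x_l^*)\}>0$. Also $\det\{e^{-|x_i^*-x_l^*|}\}>0$, since
the Laplace density has a positive Fourier transform. The composition formula
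and continuity now show that, for every bounded positive function $a$ on
$[0,1]$,
\begin{equation}\label{eq:tp}
\det\{K(aB_j)(w_i)\}\ge0\quad\hbox{for } w_1<\dots<w_d,
\end{equation}
with strict inequality for $w$ near $x^*$.

Fix $\theta$ and write $\log f_\theta=\sum_k\gamma_kB_k$. Then
$f_\theta-1=a\sum_k\gamma_kB_k$ on $[0,1]$, where
$a=\int_0^1f_\theta^{\,t}\,dt>0$. For $j=1,\dots,d$, put
\[
s_j=E\Big\{\frac{K(f_\theta B_j)(W)}{p_\theta(W)}\Big\}-\int f_\theta B_j
=\int K(f_\theta B_j)\frac{p_0-p_\theta}{p_\theta}=-\sum_kA_{jk}\gamma_k,
\]
where $A_{jk}=\int K(f_\theta B_j)K(aB_k)/p_\theta$. These integrals are
finite because $0\le K(f_\theta B_j)\le p_\theta$. The composition formula and
(\ref{eq:tp}) give $\det A>0$.

The expected score is $(s_2,\dots,s_d)$, and $\sum_{j=1}^ds_j=0$. It therefore
vanishes if and only if $\gamma=0$, that is, $\theta=0$. Finally, every
$\theta$-derivative of the score is a polynomial in conditional and
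unconditional moments of the bounded variables $B_j(X)$ under $f_\theta$.
Smoothness follows by dominated convergence. \qed

\subsection{Proof of Proposition \ref{pro:inverse}}

For a knot interval $I$, let $I^+$ be its $h$-neighborhood in $\mathbb R$ and
put $a_I=h^{-5/2}\|u\|_{L_2(I^+)}$. The sets $I^+$ have bounded overlap by
(C4), so
\begin{equation}\label{eq:sum}
\sum_Iha_I^2\le Ch^{-4}\|u\|_2^2 .
\end{equation}
Call $\chi$ a bump if it is a smooth probability density supported in $I^+$
with $|L\chi|\le Ch^{-3}$. Since $Lu=f_\theta-f_*$, every bump satisfies
\begin{equation}\label{eq:bump}
\Big|\int\chi(f_\theta-f_*)\Big|=\Big|\int uL\chi\Big|\le Ca_I .
\end{equation}

Cut $I$ into $2r$ equal pieces and place a bump inside every second piece. By
(\ref{eq:bump}) and the mean value theorem, $|f_\theta-f_*|\le Ca_I$ at $r$
points of $I$ that are at least $|I|/(2r)$ apart. If $a_I\le c$ with $c$ small
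enough, then $|g|\le Ca_I$ at these points. On $I$, $g$ is a polynomial of
degree less than $r$, so Lagrange interpolation gives
\begin{equation}\label{eq:local}
\sup_I|g|\le Ca_I\qquad\hbox{whenever } a_I\le c .
\end{equation}
With (\ref{eq:sum}), this proves both bounds on $g$.

Next, $\int_I|f_\theta-f_*|\le Cha_I$ for every $I$. When $a_I\le c$, this
follows from (\ref{eq:local}). When $a_I>c$, take a bump that is at least
$1/(Ch)$ on $I$ and use (\ref{eq:bump}) to get
\[
\int_I|f_\theta-f_*|\le Ch\int\chi(f_\theta+f_*)\le Ch(a_I+1)\le Cha_I .
\]
We also have $h\sup_Iu^2\le C\int_I(u^2+h^2u'^2)$. Integration by parts, the
Cauchy--Schwarz inequality and (\ref{eq:sum}) now give
\[
\|u'\|_2^2\le\int uLu\le C\sum_Iha_I\sup_I|u|
\le Ch^{-2}\|u\|_2(\|u\|_2+h\|u'\|_2).
\]
Solving this quadratic inequality yields $h\|u'\|_2\le C\|u\|_2$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Fix a nonzero smooth function $\kappa$ supported in $(-1,1)$, and put
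\[
b=h^{1/2},\quad \chi(x)=\kappa\{(x-1/2)/b\},\quad \psi=L\chi,\quad
Z_n=(nb^3)^{1/2}(P_n-P_0)\psi .
\]
The variable $b^{3/2}\psi(W)$ has variance tending to
$p_0(1/2)\int(\kappa'')^2>0$, and is bounded by $Cb^{-1/2}=o(n^{1/2})$. By
Lindeberg's theorem, $Z_n$ has a nondegenerate normal limit.

Suppose that a stationary point $\theta$ has
$\|\log f_\theta-\log f_0\|_\infty\le a_n$. For large $n$ we then have
$\delta=\|f_\theta-f_0\|_\infty\le Ca_n\le1$. Since $K\psi=\chi$, we have
$\int\psi p_\theta=\int\chi f_\theta$ and $P_0\psi=\int\chi f_0$. With
$\mu=LD_\theta$ as in (\ref{eq:mu}), two integrations by parts give
\[
(P_n-P_0)\psi=\int\chi(f_\theta-f_0)+\int\psi p_\theta\,d\mu
=\int\chi(f_\theta-f_0)+\int D_\theta\,L(\psi p_\theta).
\]
The functions $p_\theta$, $p_\theta'$ and $p_\theta''=p_\theta-f_\theta$ are
bounded by a constant. Hence $|L(\psi p_\theta)|\le Cb^{-4}$, and this
function vanishes outside an interval of length $2b$ in $[0,1]$. By
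Proposition \ref{pro:gradient} and $h=b^2$,
\[
|(P_n-P_0)\psi|\le C\{b\delta+b^{-3}(h\Delta_n+h^2\delta)\}
\le C(ba_n+\Delta_n/b).
\]
The existence of $\theta$ therefore implies
\[
|Z_n|\le C(n^{1/2}h^{5/4}a_n+h^{1/4}n^{1/2}\Delta_n).
\]
The right side is $o_p(1)$, so the probability of this event tends to zero.
\qed

\subsection{Proof of Theorem \ref{th:upper}}

We use the standard approximation bound (Schumaker 2007, Chapter 6)
\begin{equation}\label{eq:jackson}
\inf_{s\in\mathcal S}\|v-s\|_{L_t[0,1]}\le Ch^k\|v^{(k)}\|_{L_t[0,1]},
\qquad 1\le k\le r,\quad t\in\{2,\infty\}.
\end{equation}

\emph{Step 1: a comparison density.} Let $s_*$ be the orthogonal projection of
$\log f_0$ onto $\mathcal S$ in $L_2(f_0\,dx)$, and put $\eta=s_*-\log f_0$.
By (\ref{eq:jackson}), $\|\eta\|_2\le Ch^q$. Comparing $s_*$ with a best
uniform approximant, and using the piecewise polynomial inequality
$\|s\|_\infty\le Ch^{-1/2}\|s\|_2$ on $\mathcal S$, gives
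$\|\eta\|_\infty\le Ch^{q-1/2}$. Let
$f_*=f_{\theta_*}=e^{s_*}/\int_0^1e^{s_*}$ and $p_*=Kf_*$. Since
$\int f_0\eta=0$, we have $\int_0^1e^{s_*}=1+O(h^{2q})$. Therefore
\begin{equation}\label{eq:star}
\|\log f_*-\log f_0\|_2\le Ch^q,\qquad
\|\log f_*-\log f_0\|_\infty\le Ch^{q-1/2},
\end{equation}
and $\|f_*-f_0-f_0\eta\|_1\le Ch^{2q}$.

For $v\in L_2(\mathbb R)$ we have $\|(Kv)''\|_2=\|Kv-v\|_2\le2\|v\|_2$. By
orthogonality and (\ref{eq:jackson}) with $k=2$, a suitable $s\in\mathcal S$
gives
\[
\Big|\int vK(f_0\eta)\Big|=\Big|\int_0^1f_0\eta\,(Kv-s)\Big|
\le Ch^{q+2}\|v\|_2 .
\]
As $K$ is bounded from $L_1$ to $L_2$ and $2q\ge q+2$, we conclude that
$\|p_*-p_0\|_2\le Ch^{q+2}$.

\emph{Step 2: the expected log likelihood.} Let $p$ be any $p_\theta$. By
(\ref{eq:lap}), the ratio $R=p/p_0$ lies in $[e^{-1},e]$, so
\[
P_0\log(p_0/p)=\int p_0(R-1-\log R)\asymp\int\frac{(p-p_0)^2}{p_0}
\asymp\|p-p_0\|_2^2 .
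\]
The last comparison uses (\ref{eq:lap}) on $[0,1]$ and (\ref{eq:tails})
outside it. Put $u=p_\theta-p_*$ and $\lambda=\log(p_\theta/p_*)$. By Step 1,
\begin{equation}\label{eq:drift}
P_0\lambda\le C\|p_*-p_0\|_2^2-c\|p_\theta-p_0\|_2^2
\le Ch^{2q+4}-c\|u\|_2^2 .
\end{equation}

\emph{Step 3: the random part.} By (\ref{eq:tails}),
$\lambda(W)=\lambda(\wt W)$, where $\wt W$ is the point of $[0,1]$ nearest to
$W$. On $[0,1]$, (\ref{eq:lap}) gives $|\lambda|\le C|u|$ and
$|\lambda'|\le C(|u|+|u'|)$. Expand $\lambda=\sum_{k\ge0}\lambda_k\phi_k$
there, with $\phi_0=1$ and $\phi_k(x)=\sqrt2\cos(\pi kx)$. The series
converges uniformly because $\lambda$ is continuously differentiable. By
Parseval's identity and Proposition \ref{pro:inverse},
\[
\sum_k(1+\pi^2k^2h^2)\lambda_k^2=\int_0^1(\lambda^2+h^2\lambda'^2)
\le C\|u\|_2^2 .
\]
The Cauchy--Schwarz inequality gives, simultaneously for all $\theta$,
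\begin{equation}\label{eq:noise}
|(P_n-P_0)\lambda|\le CV_n\|u\|_2,\qquad
V_n^2=\sum_k\frac{\{(P_n-P_0)\phi_k(\wt W)\}^2}{1+\pi^2k^2h^2}.
\end{equation}
Each numerator has mean at most $2/n$, so $EV_n^2\le C/(nh)$.

\emph{Step 4: conclusion.} Let
$\Theta_n=\{\theta:\ell_n(\theta)\ge\ell_n(\theta_*)\}$. On this set
$P_n\lambda\ge0$, so (\ref{eq:drift}) and (\ref{eq:noise}) give
\[
\sup_{\theta\in\Theta_n}\|p_\theta-p_*\|_2\le C(V_n+h^{q+2})
=O_p(h^2\rho_n)=o_p(h^{5/2}),
\]
where the last step uses $nh^6\to\infty$. With probability tending to one, the
bounds on $g$ in Proposition \ref{pro:inverse} thus hold throughout
$\Theta_n$. In particular $\log f_\theta$ is bounded on $\Theta_n$. By linear
independence and the constraint $\theta_1=0$, so is $\theta$. Being also
closed and nonempty, $\Theta_n$ is compact, and $\ell_n$ attains its maximum.
All maximizers lie in $\Theta_n$, and the rates follow from Proposition
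\ref{pro:inverse} and (\ref{eq:star}). \qed

\subsection{Proof of Theorem \ref{th:generic}}

Let $Q_g$ be the law of one observation when the target is $g$. We first show
that, for $g,\wt g\in\mathcal F$ with $\|\wt g-g\|_\infty\le1$, the
chi-squared divergence of $Q_{\wt g}$ from $Q_g$ is at most
$C_g\|\wt g-g\|_1^2$.

In the density problem, (C1) gives $f_U(w-x)\le Cp_0(w)\le C_gKg(w)$ for
almost all $w\in\mathbb R$ and $x\in[0,1]$. Hence
$|K\wt g-Kg|\le C_g\|\wt g-g\|_1Kg$, which gives the bound. In the regression
problem, the law of $W$ does not depend on $g$, and the conditional density of
$Y$ is $\int\varphi\{y-g(x)\}f_{X|W}(x|w)dx$, where $\varphi$ is the standard
normal density. With $M=\|g\|_\infty+1$, this density is at least
$\varphi(|y|+M)$. Replacing $g$ by $\wt g$ changes it by at most
$C\|\wt g-g\|_1\sup_{|t|\le M}|\varphi'(y-t)|$. The bound follows because
$\sup_{|t|\le M}\varphi'(y-t)^2/\varphi(|y|+M)$ is integrable.

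Kullback--Leibler divergence is additive over observations and is at most the
chi-squared divergence. Pinsker's inequality therefore gives
\begin{equation}\label{eq:tv}
\|Q_{\wt g}^n-Q_g^n\|_{\rm TV}\le C_gn^{1/2}\|\wt g-g\|_1 .
\end{equation}
Put $\varepsilon_n=n^{-q/(2q+1)}$. The set in the theorem is contained in the
union over integers $k\ge1$ of
\[
\mathcal F_k=\big\{g\in\mathcal F:\;
Q_g^n(|T_n-g(x_0)|>k\varepsilon_n)\le1/4\ \hbox{ for all } n\ge k\big\}.
\]
Each $\mathcal F_k$ is closed in $\mathcal F$, by (\ref{eq:tv}) and Fatou's
lemma. It remains to show that it has empty interior.

Take $g\in\mathcal F_k$ and a smooth $\kappa$ supported in $(-1,1)$ with
$\kappa(0)=1$ and $\int\kappa=0$. Put
\[
g_n(x)=g(x)+3k\varepsilon_n\kappa\{(x-x_0)/b_n\},\qquad
b_n=n^{-1/(2q+1)}\log n .
\]
Since $\varepsilon_nb_n^{-q}\to0$, we have $g_n\to g$ in $C^q([0,1])$, and
$g_n\in\mathcal F$ for large $n$. Since $n^{1/2}\varepsilon_nb_n\to0$,
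(\ref{eq:tv}) shows that the event $|T_n-g(x_0)|\le k\varepsilon_n$ has
probability at least $3/4-o(1)$ under $Q_{g_n}^n$. On this event
$|T_n-g_n(x_0)|\ge2k\varepsilon_n$. Hence $g_n\notin\mathcal F_k$ for large
$n$, and $g$ is not an interior point. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Blundell, R., Chen, X. and Kristensen, D. (2007). Semi-nonparametric IV
estimation of shape-invariant Engel curves. {\it Econometrica} 75, 1613--1669.
\item de Boor, C. (1976). Total positivity of the spline collocation matrix.
{\it Indiana Univ. Math. J.} 25, 541--551.
\item Brenner, S. C. and Scott, L. R. (2008). {\it The Mathematical Theory of
Finite Element Methods}, 3rd edn. Springer.
\item Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for
deconvolving a density. {\it J. Amer. Statist. Assoc.} 83, 1184--1186.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric
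deconvolution problems. {\it Ann. Statist.} 19, 1257--1272.
\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors
in variables. {\it Ann. Statist.} 21, 1900--1925.
\item Fraysse, A. (2009). Why minimax is not that pessimistic.
arXiv:0902.3311.
\item Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a
convex function: characterizations and asymptotic theory. {\it Ann. Statist.}
29, 1653--1698.
\item Jiang, F., Ma, Y. and Carroll, R. J. (2018). A spline-assisted
semiparametric approach to nonparametric measurement error models.
arXiv:1804.00793.
\item Karlin, S. (1968). {\it Total Positivity}, Vol. I. Stanford University
Press.
\item Koo, J.-Y. (1999). Logspline deconvolution in Besov space. {\it Scand.
J. Statist.} 26, 73--86.
\item Koo, J.-Y. and Chung, H.-Y. (1998). Log-density estimation in linear
inverse problems. {\it Ann. Statist.} 26, 335--362.
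\item Koo, J.-Y. and Park, B. U. (1996). B-spline deconvolution based on the
EM algorithm. {\it J. Statist. Comput. Simul.} 54, 275--288.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general
theory. {\it Ann. Statist.} 11, 86--94.
\item Meister, A. (2007). Deconvolving compactly supported densities. {\it
Math. Methods Statist.} 16, 63--76.
\item Schumaker, L. L. (2007). {\it Spline Functions: Basic Theory}, 3rd edn.
Cambridge University Press.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}.
Springer.
\item Xiong, Y., Ju, N. P. and Rao, V. (2026). Statistical properties of
nonparametric MLE under Laplace noise. arXiv:2608.25997.
\end{list}

\end{document}
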